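# Is There a Best Mistake? An Optimal Verifier for Finite-Memory CEGIS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jha and Seshia asked whether some choice of counterexamples increases the power of counterexample-guided inductive synthesis (CEGIS). They proposed one to try: the least counterexample above the largest positive example seen so far. We settle this for finite-memory engines, whose state, auxiliary variables included, must converge. The proposed verifier is incomparable with the ordinary one. It becomes strictly stronger if it *wraps around*, returning the least counterexample when there is none above. Every indexed family can then be synthesized using only its own members as candidates, with at most $i$ counterexamples for the $i$-th language. With arbitrary or minimal counterexamples, the number required can exceed every computable function of $i$, even when synthesis is possible. When arbitrary programs are allowed as candidates, the wrap-around verifier simulates every *effective* verifier: one that accepts error-free candidates and computes its answer from the dialogue and finitely many subset queries to the target. Finally, on recursively enumerable languages, no effective verifier can replace unbounded memory.

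## 1 Introduction

In CEGIS [12], a synthesis engine proposes programs and a verifier refutes them with counterexamples. A faulty program usually has many counterexamples, and the designer of the verifier chooses which one to report. Jha and Seshia [8] asked whether this choice affects what a finite-memory engine can synthesize. They examined minimal counterexamples and counterexamples bounded by the positive examples seen so far. They concluded that neither is a strictly good mistake, one that keeps all the power of CEGIS and adds more. They left open whether other choices help, and singled out the first of the following two.

- **Counterexamples above the history.** The verifier ACHECK returns the least counterexample larger than every positive example seen so far. If there is none, it reports nothing.
- **Wrap-around counterexamples.** The verifier WCHECK, introduced here, makes the same search. If the search fails, it starts again from $0$.

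We show that the second is a strictly good mistake, and that no effective choice has more synthesis power. Engines may keep auxiliary variables, but their whole state must converge. An engine is *proper* if it submits only members of the given indexed family, and *unrestricted* if it may submit any program. We prove the following.

1. With WCHECK, every indexed family $L_0,L_1,\dots$ is identified by a proper engine that receives at most $i$ counterexamples on $L_i$. All but $g(i)$ of them may be arbitrary, for any prescribed computable, nondecreasing, unbounded $g$ (Theorem 6.1).
2. For proper engines, $g$ cannot be made constant, whichever effective verifier replaces WCHECK. There is also a family that proper CEGIS identifies, but only with a number of counterexamples that has no computable bound in $i$, even if they are minimal (Theorem 6.2).
3. With ACHECK, a proper engine identifies every member of an indexed family that is not cofinite in the union of the family. This exception cannot be removed, and ACHECK is incomparable with each of the three verifiers of [8] (Theorem 6.5).
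4. For unrestricted engines, WCHECK simulates every effective verifier, including those that return arbitrary diagnostic messages (Theorem 6.8). Some class of recursively enumerable languages is identifiable from positive examples alone with unbounded memory, but not with finite memory and any effective verifier (Theorem 6.9).

## 2 Motivating Example

An engine whose state converges must eventually stop storing examples. Suppose it holds a verified candidate $H$ and drops the examples that $H$ contains. Later an example outside $H$ arrives, and the engine considers a new candidate $H'$. It needs to know that $H'$ contains the dropped examples. It cannot simply test $H\subseteq H'$, because inclusion is undecidable in general.

Let the target be $\{0,2,5,1000\}$, all of which has been shown, and let the engine submit $\mathbb N$. The minimal counterexample is $1$. The counterexample above the history is $1001$, which bounds everything dropped. The engine now only has to check that $H\cap[0,1001]\subseteq H'$.

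Looking only upward has a cost. If the target is $\mathbb N\setminus\{3\}$ and $1000$ has been shown, ACHECK will never report the error $3$. Wrapping around restores this report.

## 3 Related Work

Identification in the limit is due to Gold [4], and subset queries to Angluin [1]. Finite-memory engines are the iterative learners of [13, 10]. Jain and Kinber combined positive data with counterexamples, for learners with unbounded memory [6] and for iterative learners [5]. For unrestricted engines, they proved that least and arbitrary counterexamples have equal power, while history bounded and arbitrary counterexamples are incomparable [5]. They also showed that arbitrary counterexamples suffice for all indexed families if candidates may leave the family, but not otherwise. The journal version [9] of [8] adds constant-bounded counterexamples and engines with unbounded memory.

The closest result is in [7]. An iterative learner with counterexamples that is also *told the largest example at every step* can identify every indexed family within the family. The idea that a bound on past examples compensates for forgetting them comes from that work. Theorem 6.1 removes the side information and needs arbitrarily few bounds, and Theorem 6.2 gives the matching lower bound. Theorem 6.5 must also do without a verifier that certifies inclusion. Theorems 6.8 and 6.9 concern all effective verifiers at once, whereas [5, 7, 8, 9] compare particular kinds of information.

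We borrow three proof devices. Hiding an ignored example before a marker, and queueing examples during a simulation, both appear in [5, 8]. Locking sequences are due to Blum and Blum [2].

Braverman et al. [3] study a broad class of counterexample generators for equivalence queries. Their results concern the number of rounds for finite classes, with no restriction on memory.

## 4 Notation

A language is a subset of $\mathbb N$. We write $\varphi_p$ for the $p$-th partial computable function, $W_a$ for the $a$-th recursively enumerable (r.e.) set, and $\langle\cdot,\cdot\rangle$ for Cantor's pairing function [11]. An *indexed family* is a sequence $L_0,L_1,\dots$ of nonempty languages for which "$x\in L_j$" is decidable uniformly in $x$ and $j$.

A *trace* for $L$ is an infinite sequence $\tau(1),\tau(2),\dots$ over $L\cup\{\bot\}$ that contains every element of $L$. Its numbers are *examples*, and $\bot$ is a *pause*. The *history* at step $n$ is the set of examples among $\tau(1),\dots,\tau(n-1)$. We put $\max\emptyset=-1$. The *errors* of a candidate $H$ for the target $L$ are the elements of $H\setminus L$.

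## 5 Definitions

**Definition (verifiers).** Let $m$ be the maximum of the history. Each verifier below returns the stated error, or $\bot$ if there is no such error.

| Verifier | Answer |
|---|---|
| CHECK | any error |
| MINCHECK | the least error |
| HCHECK | any error below $m$ |
| ACHECK | the least error above $m$ |
| WCHECK | the least error above $m$ if there is one, and otherwise the least error |

**Definition (effective verifier).** An effective verifier is an algorithm that receives the candidate program and all earlier examples, candidates and answers. It asks finitely many questions "$W_a\subseteq L$?" and returns a number or $\bot$. It must halt for every $L\subseteq\mathbb N$ containing the history, and it must return $\bot$ if the candidate has no error.

The number returned need not be a counterexample. It could, for instance, encode the entire history. MINCHECK, ACHECK, WCHECK and the least choice for HCHECK are all effective. One question decides whether $H$ has an error in a given interval, and questions about the sets $H\cap\{x\}$ then find the least one.

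**Definition (engine).** An engine has an initial state $q_0\in\mathbb N$, a total computable map assigning a candidate to each state, and a partial computable function $F$. At step $n$, the verifier gives an answer $r_n$ for the candidate of $q_{n-1}$, and
$$q_n=F(q_{n-1},\tau(n),r_n).$$
The engine *identifies* $L$ if, for every trace for $L$ and all permitted answers, the states are defined and eventually constant, with final candidate $L$. It identifies a class if it identifies each member. A *proper* engine names its candidates by indices in the given family. An *unrestricted* engine names them by r.e. indices.

We treat both kinds because the definitions in [8] are proper, while the proofs there also submit sets outside the family. Those proofs use auxiliary variables, and so may our engines. Convergence of the state is what makes the memory finite.

We write CEGIS, MinCEGIS, HCEGIS, ACEGIS and WCEGIS for the collections of indexed families identified by proper engines with the five verifiers. Clearly CEGIS $\subseteq$ MinCEGIS.

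**Definition (mixed engine).** In a mixed engine, each state also computably selects one of two verifiers, called *ordinary* and *special*.

A run, finite or infinite, is *valid for* a set $L$ if its examples lie in $L$ and its answers are permitted for the target $L$. A step is *quiet* if the answer is $\bot$ and the state does not change. If an engine identifies $L$, then on any trace for $L$ all but finitely many steps are quiet.

## 6 Main Result

Sections 6.1–6.3 concern proper engines. Section 6.4 concerns unrestricted engines.

### 6.1 Synthesis Using Wrap-Around Counterexamples

**Theorem 6.1.** *Let $L_0,L_1,\dots$ be an indexed family, and let $g:\mathbb N\to\mathbb N$ be computable, nondecreasing and unbounded. The family is identified by a proper mixed engine with ordinary verifier CHECK and special verifier WCHECK. On target $L_i$, this engine receives at most $i$ counterexamples in total and makes at most $g(i)$ special calls. In particular, WCEGIS contains every indexed family.*

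**Proof.** Divide the indices into the finite blocks $I_k=\{j:g(j)=k\}$. If the family has an infinite member, fix one and call it $U$. The engine keeps:

- a block number $k$ and a set $J\subseteq I_k$ of surviving indices;
- a finite set $D$ of stored examples;
- a finite set $C$ of certified indices;
- a number $B$.

Initially $J$ is the first nonempty block, $D=C=\emptyset$ and $B=0$. Write $K=D\cup\bigcup_{j\in C}L_j$. Membership in $K$ is decidable from the state.

**Update.** In an ordinary step, the engine submits $L_j$ for $j=\min J$, receives an answer $r$, and reads $x$.

1. If $r=\bot$, add $j$ to $C$. Otherwise delete $j$ from $J$.
2. If $U$ exists, $r=\bot$ and $x\in L_j$, drop $x$. Store any other example in $D$.
3. Let $t$ be the largest number in $D\cup\{B,x\}$. Delete from $J$ every $l$ with $K\cap[0,t]\not\subseteq L_l$.
4. If $J$ is empty, move to the next nonempty block. Before doing so, if $U$ exists and $C$ meets $I_k$, make one special step. In that step, submit $U$, store any example read, and set $B:=\max(B,r')$ if the answer is a number $r'$.

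**Correctness.** Let the target be $L=L_i$. The set $K$ only grows, contains the history, and is contained in $L$. Hence $i$ is never deleted, and the engine never passes block $g(i)$. So $k$ and $J$ are eventually constant, and the final $j=\min J$ satisfies $L_j\subseteq L$.

Let $w\in L$. To prove $w\in L_j$, it suffices to find an ordinary step of the final block at which $w\in K$ and $t\ge w$.

- If $L$ is infinite, take a late step that reads an example above $w$.
- If $w$ is ever stored, take any late step.
- If $w$ is read during the final block, take the step that reads it.
- Otherwise $L$ is finite and $w$ was dropped in an earlier block. That block ended with a special step. Since $U\setminus L$ is infinite, the answer exceeded the history. So $B>w$, and any late step will do.

Thus $L_j=L$. If $U$ exists, all sufficiently late examples are dropped. If not, $L$ is finite. In both cases $D$ stabilizes, and so does the state.

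**Counting.** Special steps occur only at the ends of blocks $k<g(i)$, so there are at most $g(i)$ of them. Charge each to an index in $C\cap I_k$. Charge each ordinary counterexample to the index that it refutes, which is never in $C$. The charged indices are distinct and smaller than $i$.

Finally, every answer of WCHECK is a permitted answer of CHECK. So the engine also works with WCHECK alone. ∎

The total is optimal in the following sense. Take $L_j=\{j\}$, any engine that identifies this family, and any verifier that refutes every erroneous candidate. Present $n$ pauses and refute every guess. Some $i\le n$ has not been guessed, and the run is valid for $L_i$. So the engine cannot guarantee fewer than $n$ counterexamples on all of $L_0,\dots,L_n$.

### 6.2 Lower Bounds on the Number of Counterexamples

We next show that special calls are needed again and again. Even where they can be avoided, the cost of avoiding them may have no computable bound.

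**Theorem 6.2.** *There are indexed families $\mathcal L^1$ and $\mathcal L^2$ with the following properties.*

*(a) The family $\mathcal L^1$ contains every nonempty finite set and no cofinite set. Suppose a proper mixed engine identifies it, with ordinary verifier MINCHECK and any effective special verifier. Then for every $n$, some run on a member of $\mathcal L^1$ makes at least $n$ special calls on erroneous candidates. In particular, $\mathcal L^1\notin$ MinCEGIS.*

*(b) The family $\mathcal L^2$ is in CEGIS. Suppose a proper engine identifies it with MINCHECK, and let $f$ be total computable. Then for infinitely many $i$, some run on its member $L_i$ receives more than $f(i)$ distinct counterexamples.*

Both lower bounds also hold with CHECK in place of MINCHECK. We prove the theorem using two lemmas. The first lets us enlarge a target without changing a finite run.

**Lemma 6.3.** *Suppose a finite run with effective verifiers is valid for $L$. Then there is a finite set $X$, disjoint from $L$, such that the run is valid for every $L'\supseteq L$ disjoint from $X$.*

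**Proof.** For each question "$W_a\subseteq L$?" answered negatively, put an element of $W_a\setminus L$ into $X$. Every question then has the same answer for $L'$. ∎

**The families.** *Column* $b$ consists of the numbers $2\langle b,n\rangle$ and $2\langle b,n\rangle+1$ for $n\in\mathbb N$. All of them are at least $b$. Its *root* is $c_b=2\langle b,0\rangle$.

Let each $b$ computably encode a tuple $(e_b,s_b,D_b,p_b)$. The entries are a program for a mixed engine, a state, a finite set $D_b\subseteq[0,b)$, and a program index. Give every tuple infinitely many codes.

Each family uses a set $M_b$ of *markers* in column $b$ and a collection $\mathcal F$ of finite sets.

- For $\mathcal L^1$, $M_b$ is the set of odd numbers in column $b$, and $\mathcal F$ consists of all nonempty finite sets.
- For $\mathcal L^2$, replace every $D_b$ by $\emptyset$. If $\varphi_{p_b}(b)$ halts in exactly $t$ steps with value $v$, let $M_b=\{2\langle b,\langle t,n\rangle\rangle+1:n\le v\}$. If it diverges, let $M_b=\emptyset$. Let $\mathcal F$ consist of the finite sets that lie within one column $b$ and meet $M_b$.

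In both cases the $M_b$ are uniformly decidable, and $\mathcal F$ can be computably listed as explicit finite sets. Let $L_{2n+1}$ be the $n$-th set in this list. Let $L_{2b}=A_b$, where the set $A_b$ constructed below consists of $D_b\cup\{c_b\}$ and some larger even numbers of column $b$.

The construction must predict the verifier's answers. Define the *stub* of $L_{2n+1}$ to be itself, and the stub of $L_{2b}$ to be $D_b\cup\{c_b\}$. The *predicted answer* for a set $R$ is the least element of the candidate's stub outside $R$, or $\bot$ if there is none. Call $R$ *closed* if $c_a\in R$ implies $A_a\subseteq R$ for every $a$. We use two facts.

- **(P1)** A predicted answer is unchanged when $R$ is enlarged to a set that does not contain that answer.
- **(P2)** For closed $R$, the predicted answer is the answer of MINCHECK. If it is $\bot$, it is therefore also the answer of the special verifier.

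For (P2), only a candidate $A_a$ needs checking. If $c_a\in R$, both answers are $\bot$. Otherwise the stub is an initial segment of $A_a$ that contains an error, so it contains the least error.

**Construction of $A_b$.** To *feed $x$ for $R$* is to simulate one step of $e_b$ with input $x$ and the predicted answer for $R$. If the state selects the special verifier and the predicted answer is not $\bot$, the whole construction instead *aborts*.

Put $S=D_b\cup\{c_b\}$. Start a simulation, the *main line*, in state $s_b$, and feed $c_b$ for $S$. Then repeat the following.

1. Search for a marker $y\in M_b$ that has not been an answer on the main line.
2. Run a *trial* on a separate copy of the current state. Feed $y,\bot,\bot,\dots$ for $S\cup\{y\}$, until a step that reads $\bot$ is quiet.
3. Choose an even $z$ in column $b$ that exceeds $\max S$, all answers so far (trials included), and the number of computation steps used so far. Add $z$ to $S$.
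4. On the main line, feed $z$ for $S$. If this step is quiet, stop.

Let $A_b$ be the set of numbers that ever belong to $S$. To decide whether $x\in A_b$, initialize $S$, run the construction for $x$ steps, and finish any instance of line 3 then under way. So both families are indexed families.

**Lemma 6.4.** *Suppose $e_b$ identifies the family, with ordinary verifier MINCHECK and an effective special verifier. Suppose $D_b$ is closed. Let $\rho$ be a finite run that is valid for $D_b$, presents all of $D_b$, and ends in $s_b$. Suppose its set $X$ from Lemma 6.3 misses column $b$.*

*Then $\rho$ followed by the main line is valid for $A_b$, and one of the following holds.*

*(i) Every element of $M_b$ is an answer on the main line.*

*(ii) There are a closed finite member $R$ of the family and a finite extension of $\rho$ that is valid for $R$, presents all of $R$, and makes a further special call on an erroneous candidate.*

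**Proof.** The sets $A_b$ and $A_b\cup\{y\}$, for $y\in M_b$, are closed. By Lemma 6.3, $\rho$ is valid for each of them. By line 3, no answer on the main line ever enters $S$. So (P1) and (P2) show that $\rho$ followed by the main line is valid for $A_b$. It is also valid for $A_b\cup\{y\}$ whenever $y$ is not an answer on the main line.

We exclude three behaviours of the construction.

*Case 1: a main-line step diverges, or there are infinitely many rounds.* In the first event, the engine is undefined on a run valid for $A_b$. In the second, $\rho$ and the main line present a trace for $A_b$ with infinitely many steps that are not quiet. Both contradict identification of $A_b$.

*Case 2: a trial neither ends nor aborts.* Then $A_b=S$, and $R=A_b\cup\{y\}$ belongs to $\mathcal F$. The run formed by $\rho$, the main line and this trial is valid for $R$, and its input is a trace for $R$. It becomes undefined, or none of its final pauses is quiet. This contradicts identification of $R$.

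*Case 3: the construction stops in line 4.* Let $y,z$ be the choices of the last round, and put $R=A_b\cup\{y\}\in\mathcal F$. The last answer on the main line is $\bot$, so $y$ is still not among its answers. Hence the main line is valid for $R$. It ends in the state from which the last trial began.

The number $z$ is not an answer in that trial. By (P1) and (P2), we can append the trial and obtain a run valid for $R$ that has presented all of $R$. Further pauses leave the state fixed, so its candidate must equal $R$.

The stub of this candidate lies in $R\setminus\{z\}$. If the candidate has an odd index, it omits $z$. If it is $A_a$, then $c_a\in A_b$, so $A_a\subseteq A_b$ and the candidate omits $y$. Either way we have a contradiction.

Thus the construction searches forever in line 1, which gives (i), or it aborts. If it aborts, $A_b$ is finite. Take $R=A_b$ for an abort on the main line, and $R=A_b\cup\{y\}$ for an abort in a trial. The run leading to the abort is valid for $R$, and its next step is a special call on an erroneous candidate. Make that call with the actual verifier, and continue until all of $R$ has been presented. This gives (ii). ∎

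**Proof of Theorem 6.2.** (a) Each $A_b$ lies within $D_b$ and one column, so it is not cofinite. Fix an engine $e$ as in the statement.

Suppose we have a closed finite set $D$ and a finite run that is valid for $D$, presents all of it, and ends in a state $q$. Choose a code $b$ of $(e,q,D,0)$ that exceeds every element of the run's set $X$, and apply Lemma 6.4. Since $M_b$ is infinite, line 1 always succeeds, so the construction aborts and (ii) holds. We obtain a new set and run of the same kind, with at least one more special call on an erroneous candidate. Start from $D=\emptyset$ and the empty run, and repeat $n$ times.

(b) Let $e$ identify $\mathcal L^2$ with MINCHECK. Regard it as a mixed engine that makes no special calls. Choose $p$ with $\varphi_p(b)=f(2b)$ for all $b$. For each of the infinitely many codes $b$ of $(e,q_0,\emptyset,p)$, apply Lemma 6.4 to the empty run. Alternative (ii) is impossible. So all $f(2b)+1$ markers are received as counterexamples on a run valid for $L_{2b}$.

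It remains to identify $\mathcal L^2$ with CHECK. The engine stores its examples, and the first one reveals the column $b$. While only $c_b$ has appeared, it proposes $A_b$. If no other example ever appears, the target contains no marker, so it is $A_b$.

If another example appears, then $M_b\ne\emptyset$, because $A_b$ gains a second element only after a marker is found. The engine computes the finite set $M_b$ and submits $\{y\}\in\mathcal F$ for each $y\in M_b$. If all are refuted, the target is $A_b$, and the engine proposes it and stops storing. If some $\{y\}$ is accepted, the target is finite. From then on the engine proposes the set of stored examples together with $y$. ∎

### 6.3 Synthesis Using Counterexamples Above the History

We now turn to the verifier as proposed in [8]. Its answer $\bot$ does not certify that the candidate lies inside the target.

**Theorem 6.5.** *ACEGIS contains every indexed family in which no member is cofinite in the union of the family. It is incomparable with each of CEGIS, MinCEGIS and HCEGIS.*

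We prove this using two lemmas.

**Lemma 6.6.** *For every indexed family with union $\Omega$, some proper engine with ACHECK identifies every member $L$ for which $\Omega\setminus L$ is infinite.*

**Proof.** The engine keeps a set $D$ of stored examples, a number $B$, and a finite table of values $m_j$. Initially $D$ and the table are empty and $B=0$. Write
$$m=\max(D\cup\{B\}),\qquad K=D\cup\bigcup_{m_j\text{ defined}}\{x\in L_j:x>m_j\}.$$
The engine stores every example except while asleep. It visits the indices in the order $0,0,1,0,1,2,\dots$. A visit to $j$ proceeds as follows.

1. Submit $L_j$. If the answer is $\bot$ and $m_j$ is undefined, set $m_j$ to the value that $m$ had at submission.
2. Unless $m_j$ is defined and $L_j\cap[0,m]=K\cap[0,m]$, end the visit.
3. *Sleep*: propose $L_j$ without changing state, dropping examples, until an example outside $L_j$ arrives. Store that example.
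4. Obtain a counterexample $r$ by the search described below, and set $B:=\max(B,r)$.

**Invariants.** Every answer of ACHECK other than $\bot$ exceeds the history. So $m$ bounds the history in lines 1 and 2, and line 1 preserves $K\subseteq L$. Since $m_j\le m$, passing the test in line 2 gives $L_j\subseteq K$. Dropped examples therefore lie in $K$, and $K$ always contains the history. Consequently, at the start of a sleep, the history is contained in $L_j$ and $L_j\subseteq L$. A sleep that lasts forever is thus on a correct candidate.

**Progress.** We describe the search in line 4. Call a member $U$ of the family *dominant* if $\Omega\setminus U$ is infinite and every $L_j\setminus U$ is finite. Fix a dominant $U$ in advance, if there is one.

In round $t=0,1,\dots$ of the search, submit $L_t$. Then, if $U$ exists, find $y\in\Omega\setminus U$ with $y>\max(t,m)$, and submit a member containing $y$. This is possible because $\Omega\setminus U$ is infinite and r.e. Stop at the first counterexample.

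If some $L_t\setminus L$ is infinite, the search ends by round $t$. Otherwise $L$ is itself dominant, so $U$ exists and $L\setminus U$ is finite. Eventually $t$ exceeds all dropped examples and all elements of $L\setminus U$. Then $y$ is an error above the history, and the search ends.

**Correctness.** Suppose no sleep lasts forever, and let $L=L_i$. Then $i$ is visited infinitely often, and $m_i$ is defined at its first visit. Once all of $L\cap[0,m_i]$ has appeared, $K=L$. The next visit to $i$ passes the test and sleeps forever, a contradiction. ∎

**Lemma 6.7.** *Let $E$ be the set of even numbers. Let $\mathcal E$ be a computable listing of $E$ and the sets $\mathbb N\setminus G$, where $G$ ranges over the explicitly given finite sets of odd numbers. Then $\mathcal E$ is in CEGIS and in HCEGIS, but no engine, proper or unrestricted, identifies it with ACHECK.*

**Proof.** With CHECK or HCHECK, propose $E$ until an odd example appears. After that, propose $\mathbb N$ minus the counterexamples received. For HCHECK, note that the history eventually passes all of the finitely many errors.

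Suppose an engine identifies $\mathcal E$ with ACHECK. On the trace $0,2,4,\dots$, it reaches its final state after some prefix $\sigma$. In that state it proposes $E$ and ignores every even number not in $\sigma$. Lemma 6.3 gives a finite set $X$ of odd numbers for the run on $\sigma$.

Let $L=\mathbb N\setminus X$. Present $\sigma$, then an even $z>\max X$ not in $\sigma$, and then $L$ in increasing order. Every answer after $\sigma$ is $\bot$. The engine converges to $L$, so it ignores some odd $w\in L$.

Now take the target $L\setminus\{w\}$. Delete $w$ from the trace, and replace $z$ by an even number above both $z$ and $w$. The run on $\sigma$ remains valid, and all later answers are again $\bot$. The engine again converges to $L$, which is wrong. ∎

**Proof of Theorem 6.5.** Lemma 6.6 gives the first claim. With Theorem 6.2(a), it shows that $\mathcal L^1$ is in ACEGIS but in neither MinCEGIS nor CEGIS.

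Next consider the family consisting of $\mathbb N$ and the intervals $[0,n]$. With ACHECK, submitting $\mathbb N$ at the first step determines the target. HCHECK always answers $\bot$ on these targets, and an infinite strictly increasing chain together with its union cannot be identified from positive examples alone [4]. So this family is in ACEGIS but not in HCEGIS.

Lemma 6.7 gives the three reverse separations. ∎

Together with Theorem 6.1, these separations show that WCEGIS strictly contains each of the other four collections.

### 6.4 Synthesis with Unrestricted Candidates

Beyond indexed families, one might hope to gain more power from a more elaborate verifier. No effective verifier provides such a gain.

**Theorem 6.8.** *For every effective verifier $V$ and unrestricted engine $T$, there is an unrestricted engine $T'$ that identifies with WCHECK every language that $T$ identifies with $V$.*

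**Proof.** The engine $T'$ runs $T$ and $V$ on a virtual trace of its own making. It can decide "$W_a\subseteq L$?" in one step by submitting $W_a$. While awake, it appends every input that it reads, example or pause, to a first-in first-out queue.

**Initialization.** First $T'$ submits $\mathbb N$. If the answer is $\bot$, it proposes $\mathbb N$ forever. Otherwise, since the history is empty, the answer is $c=\min(\mathbb N\setminus L)$. From then on $T'$ keeps a flag recording whether any example above $c$ has been read.

**Bounding the history.** When $T'$ needs a bound $B$ on the examples read so far, it proceeds as follows. If the flag is off, it takes $B=c$. If the flag is on, it submits $\mathbb N$ and receives some $r$.

- If $r\ne c$, the verifier did not wrap around, and $T'$ takes $B=r$.
- If $r=c$, the verifier wrapped around, so $L$ is cofinite. Then $T'$ abandons the simulation and stops recording inputs. It proposes $\mathbb N$ minus the counterexamples received from then on, and converges to $L$.

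**Update.** The engine $T'$ stores the virtual dialogue and the current state $s$ of $T$, and executes the following loop.

1. Ask whether the candidate of $s$ has an error. If it does, compute the answer of $V$ on the virtual dialogue, settling its questions by submissions. Remove the head of the queue, feed it to $T$ with that answer, and repeat line 1.
2. Otherwise $V$ answers $\bot$ for as long as the state is $s$. Without taking real steps, remove queued inputs and feed them to $T$. If its state changes, go to line 1. If the queue empties without a change, go to line 3.
3. *Sleep*: propose the candidate of $s$, and drop each input $x$ with $F(s,x,\bot)=s$, where $F$ is the update function of $T$.
4. On any other input $x$, wake and feed $x$ to $T$. Obtain a bound $B$ as above. Determine $L\cap[0,B]$ by submitting singletons, append its elements to the queue, and go to line 1.

**Correctness.** Suppose $T$ identifies $L$ with $V$, and the simulation is entered and never abandoned. The virtual run is valid for $L$, so all simulated computations halt. Line 4 recovers every dropped example. Hence, whenever line 1 begins, every real example so far has been fed to $T$ or is in the queue.

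The question in line 1 adds an input to the queue, so every completed pass through the loop removes at least one input. Every completed pass also contains a virtual step with an erroneous candidate or a change of state. If there were infinitely many passes, the virtual inputs would form a trace for $L$ on which $T$ fails.

So $T'$ eventually sleeps forever, with some $s$. When this sleep begins, the queue is empty. The virtual inputs followed by the remaining real inputs therefore form a trace for $L$, on which $T$ converges to $s$. Hence the candidate of $s$ is $L$. During this sleep the state of $T'$ changes at most once, when the flag is set. ∎

An engine for CHECK or HCHECK must in particular succeed when the least permitted counterexample is returned. So the theorem covers both verifiers. They are incomparable for unrestricted engines [5], and hence WCHECK is strictly stronger than each in this setting too.

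Our last result shows what even the best effective verifier cannot do.

**Theorem 6.9.** *There is a uniformly r.e. class that is identifiable from positive examples alone by a computable learner with unbounded memory, but that no unrestricted engine identifies with any effective verifier.*

**Proof.** Let $P_0,P_1$ be disjoint r.e. sets that no decidable set separates [11]. The class consists of
$$Z=\{2x:x\in P_0\}\cup\{2x+1:x\in P_1\}$$
and the sets $Z_x=Z\cup\{2x,2x+1\}$ for $x\in\mathbb N$. A learner with unbounded memory proposes $Z$ until it has seen both $2x$ and $2x+1$ for some $x$. It then proposes $Z_x$.

Suppose an engine identifies the class with an effective verifier. Then some finite run valid for $Z$ ends in a state $q$ with candidate $Z$ such that
$$F(q,w,\bot)=q\quad\text{for all }w\in Z\cup\{\bot\}.$$
Otherwise every finite run valid for $Z$ could be extended until the candidate is $Z$, and then extended by a change of state. Alternating such extensions with the elements of $Z$ would give a trace on which the engine does not converge.

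By Lemma 6.3, this run is valid for $Z_x$ for all sufficiently large $x$. For these $x$, the answer at $q$ is $\bot$, so $F(q,2x,\bot)$ and $F(q,2x+1,\bot)$ are both defined. They cannot both equal $q$, since the engine would then propose $Z$ forever on a trace for $Z_x$.

For large $x$, the decidable condition $F(q,2x,\bot)=q$ therefore holds when $x\in P_0$ and fails when $x\in P_1$. After finitely many corrections it separates $P_0$ from $P_1$, a contradiction. ∎

## 7 Discussion and Conclusion

Strictly good mistakes exist. The counterexample proposed in [8] gains power by bounding what the engine has forgotten, and loses power by hiding small errors. Wrapping around keeps the gain and removes the loss. No effective verifier has more synthesis power, whether engines are proper or unrestricted. Some restriction on verifiers is necessary in Theorems 6.8 and 6.9, since an unrestricted verifier could simply return a program for the target.

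Two questions remain.

- **Cofinite targets.** Lemmas 6.6 and 6.7 show that ACHECK can fail, and that it need fail only on members cofinite in the union of the family. We do not have an exact characterization of ACEGIS among families with such members.
- **Engines without auxiliary variables.** Our engines keep information besides the current candidate. We do not know whether there is a best mistake when the state must be the candidate language itself.
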